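# Adaptive model predictive control of constrained, time varying basis function models: optimal regret rates under strict feasibility

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Tanaskovic, Fagiano and Gligorovski [1, 2] proved that their adaptive model predictive controller (MPC) for stable, linear time varying plants is recursively feasible and satisfies all constraints, provided that it is feasible at the initial time. The theorem of [1] does not bound the closed-loop cost.

This manuscript presents a modified controller that keeps both guarantees and still solves one quadratic program (QP) per step. We bound its regret, that is, its excess cost over the constrained optimum computed with full knowledge of future parameters and disturbances. Let $\epsilon$ bound the disturbance and noise, and let $\delta$ bound the unknown parameter change per step. Suppose that the regressor dynamics are known, stable and reachable, that the reference is previewed over the prediction horizon, and that the initial problem of [1] is strictly feasible. Then the long-run regret per step is

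$$O(\epsilon+\delta^{1/2})\ \text{ for semidefinite weights},\qquad O(\epsilon+\delta^{2/3})\ \text{ for a positive definite input weight}.$$

We also construct a plant on which no deterministic causal controller that guarantees the constraints can improve on either rate. The closest performance results that we know of use steady states as the benchmark [5] or soften the state constraints [6]; see Remark 4.1.

## 2 Problem Statement

The plant has $n_u$ inputs and $n_y$ outputs and is modeled as in [1]:

$$\varphi(t+1)=F\varphi(t)+Gu(t),\qquad y(t)=H(t)\varphi(t)+d(t),\qquad \tilde y(t)=y(t)+v(t).\tag{1}$$

Here $\varphi(t)\in\mathbb R^m$ is the regressor and $\tilde y(t)$ is the measurement. The matrices $F,G$ and the vectors $\varphi(0),u(-1)$ are known. The matrix $H(t)$, with rows $H_j(t)^T$, is unknown. We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for the unit ball of $\mathbb R^m$, and $[x]_+=\max(x,0)$.

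**Assumption 1** (Disturbance and noise). For all $j$ and $t$, $|d_j(t)|\le\epsilon_{d_j}$ and $|v_j(t)|\le\epsilon_{v_j}$, with known nonnegative bounds.

**Assumption 2** (Parameters). For all $j$ and $t$, $H_j(t)\in\Omega_j$ and $H_j(t+1)-H_j(t)\in\mathcal D_j$, where $\Omega_j$ and $\mathcal D_j$ are known bounded polytopes.

A realization $(H,d,v)$ that satisfies these assumptions is called admissible. We denote by $\Omega$ the set of matrices with rows in $\Omega_1,\dots,\Omega_{n_y}$, and set

$$\epsilon\doteq\max_j(\epsilon_{d_j}+\epsilon_{v_j}),\qquad \delta\doteq\max_j\operatorname{diam}\mathcal D_j .$$

With $\Delta u(t)=u(t)-u(t-1)$ and weights $Q,S,R\succeq0$, the objective is to minimize

$$J_T\doteq\sum_{t=0}^{T-1}\Big(\big|Q^{1/2}\big(y(t+1)-y_{\rm des}(t+1)\big)\big|^2+u(t)^TSu(t)+\Delta u(t)^TR\,\Delta u(t)\Big)\tag{2}$$

subject to

$$C_uu(t)\le g_u,\qquad C_{\Delta u}\Delta u(t)\le g_{\Delta u},\qquad C_yy(t+1)\le g_y.\tag{3}$$

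This is the control objective of [1], with $u(t)$ paired with $y(t+1)$ because $y(0)$ cannot be influenced.

**Assumption 3** (Model structure and task). $F$ is Schur stable and $(F,G)$ is reachable. The set $\{u:C_uu\le g_u\}$ is compact, $g_{\Delta u}\ge0$, and $y_{\rm des}$ is bounded and known over the prediction horizon.

**Remark 2.1.** The conditions on $(F,G)$ hold for the finite impulse response (FIR) and orthonormal basis function models considered in [1]. The reference need not be constant, slowly varying or attainable.

For a given realization, let $J_T^*$ be the minimum of (2) over all input sequences that satisfy (3) for $0\le t<T$. The minimizer may depend on the entire sequences $H$ and $d$. The regret of a controller is

$$\mathcal R_T\doteq J_T-J_T^*.$$

## 3 Adaptive control algorithm

The controller is built around an input sequence that is safe without any learning. We call $u^\circ(t)$, $t\ge0$, a *baseline with margin* $\sigma\ge0$ if it satisfies every inequality in (3) with slack at least $\sigma$, for all $t\ge 0$, all $H(t+1)\in\Omega$ and all admissible disturbances. The baseline is *exciting* if, for some $n_0\ge1$ and $\gamma>0$, its regressors satisfy

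$$\max_{t\le s<t+n_0}|\varphi^\circ(s)^Th|\ge\gamma|h|\qquad\forall t\ge0,\ \forall h\in\mathbb R^m.\tag{4}$$

Lemma 4.1 shows how to obtain a baseline from the initial problem of [1]. In particular, (4) can be achieved by design.

Fix $K$ with $(F+GK)^m=0$. As in [10], we parameterize the input through a feedback:

$$u(k)=u^\circ(k)+K\big(\varphi(k)-\varphi^\circ(k)\big)+c(k),\qquad c(k)=0\ \text{ for }k<0.\tag{5}$$

Let $z[c](k)\doteq(\varphi(k),u(k),u(k-1))$ be the resulting trajectory, $z^\circ\doteq z[0]$ and $n\doteq m+1$. Since $F+GK$ is nilpotent, there are fixed matrices $\Gamma_q$ such that

$$z[c](k)=z^\circ(k)+\sum_{q=0}^n\Gamma_q\,c(k-q).\tag{6}$$

Moreover, $\varphi(k)-\varphi^\circ(k)$ is a linear function of $c(k-1),\dots,c(k-m)$.

Set $\alpha=2$ if $S\succ0$, and $\alpha=1$ otherwise. A single tuning parameter $\rho\in(0,1/2]$ determines the probing period, the discount time, the horizon and the memory:

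$$L=\lceil 1/\rho\rceil,\qquad \tau=\lceil\rho^{-1/\alpha}\rceil,\qquad N=\tau+\lceil2\tau\ln\tau\rceil,\qquad M=N+3L.\tag{7}$$

With $n_1\doteq m+n_0$, the probing times are $\mathcal W\doteq\bigcup_{i\ge0}[iL,iL+n_1)$. If the baseline is not exciting, we take $\mathcal W=\emptyset$.

**Algorithm 1.** At each time $t\ge0$:

1. Record $\tilde y(t)$ and form the sets $\mathcal F(k|t)$ of Section 3.1.
2. Compute a minimizer $c^t$ of problem (12).
3. Apply (5) with $c(t)=c^t(t)$.

### 3.1 Set membership identification algorithm

For $k>t$, consider the paths $H'(s)$, $[k-M]_+\le s\le k$, that satisfy Assumption 2 and

$$|\tilde y_j(s)-H_j'(s)^T\varphi(s)|\le\epsilon_{d_j}+\epsilon_{v_j}\qquad\forall j,\quad [k-M]_+\le s\le t.$$

The predicted feasible parameter set $\mathcal F(k|t)$ consists of the endpoints $H'(k)$ of these paths. The true path is one of them, and increasing $t$ only adds constraints. Hence

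$$H(k)\in\mathcal F(k|t)\subseteq\Omega,\qquad \mathcal F(k|t)\subseteq\mathcal F(k|t-1)\quad(1\le t<k).\tag{8}$$

**Remark 3.1.** In [1], each past measurement defines a slab that is widened separately as time passes. Here a single parameter path must explain all retained measurements, as in classical set-valued estimation [11]. Lemma 4.3 relies on this.

### 3.2 Finite horizon optimal control problem

For $z=(\varphi,u,u^-)$, write $\varphi^+=F\varphi+Gu$ and $\Delta u=u-u^-$. We choose a symmetric matrix $P$ and $\mu\ge0$ such that

$$\Psi(z)\doteq u^TSu+\varphi^TP\varphi-(\varphi^+)^TP\varphi^+\ge\mu|u-K\varphi|^2.\tag{9}$$

If $\alpha=1$, take $P=0$ and $\mu=0$. If $\alpha=2$, take $P$ to be a small positive multiple of the solution of $P_0-F^TP_0F=I$. Then $\Psi$ is positive definite in $(\varphi,u)$, so (9) holds with some $\mu>0$. The terms in $P$ telescope along trajectories.

For $k\ge t$, define the set of possible outputs

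$$Y_{k|t}(z)\doteq\{H\varphi^++d:\ H\in\mathcal F(k+1|t),\ |d_j|\le\epsilon_{d_j}\ \forall j\}.$$

Let $f_{k|t}(z)$ be the largest entry of the vectors $C_uu-g_u$, $C_{\Delta u}\Delta u-g_{\Delta u}$ and $C_yy-g_y$, over all $y\in Y_{k|t}(z)$. With $\chi_j$ denoting the columns of $Q^{1/2}$, the stage cost is

$$\ell_{k|t}(z)\doteq\sum_{j=1}^{n_y}\max_{y\in Y_{k|t}(z)}\big(\chi_j^T(y-y_{\rm des}(k+1))\big)^2+\Delta u^TR\,\Delta u+\Psi(z).$$

Both functions are convex. Let $f_k$ and $\ell_k$ be the same functions with $Y_{k|t}(z)$ replaced by the single point $H(k+1)\varphi^++d(k+1)$. By (8), whenever the terms are defined,

$$f_k\le f_{k|t}\le f_{k|t-1},\qquad \ell_k\le\ell_{k|t}\le\ell_{k|t-1}.\tag{10}$$

For $i\ge0$ we introduce discount rates, weights and constraint back-offs:

$$\beta_i=\frac{\min(i,\tau)^2}{\tau^3},\qquad \omega_0=1,\quad\omega_{i+1}=(1-\beta_i)\omega_i,\qquad \sigma_i=\frac{\sigma\min(i,n)}{2n\tau^2}.\tag{11}$$

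We also set $\beta_i=0$ for $i<0$, and $p_i\doteq\beta_i\omega_i=\omega_i-\omega_{i+1}$ for $i\ge0$. The problem solved at time $t$ is

$$\begin{aligned}V_t\doteq\min_c\ &\sum_{i\ge0}\omega_i\,\ell_{t+i|t}\big(z[c](t+i)\big)\\ \text{subject to: }& f_{t+i|t}\big(z[c](t+i)\big)\le-\sigma_i\quad\forall i\ge0,\\ &c(k)\text{ equals its applied value for }k<t,\\ &c(k)=0\text{ for }k\in\mathcal W\text{ and for }k\ge t+N.\end{aligned}\tag{12}$$

For $i\ge N+n$ we have $z[c](t+i)=z^\circ(t+i)$. These stages satisfy their constraints and add only a constant to the cost, so they are dropped in the computation.

What remains is a convex QP. Indeed, $\mathcal F(k+1|t)$ is a linear image of a nonempty polytope. By linear programming duality, used as in [1, 3], a condition $\max_{y\in Y_{k|t}(z)}\chi^Ty\le s$ is therefore equivalent to linear constraints on $z$, $s$ and a multiplier vector. Each maximum in $\ell_{k|t}$ is the least $s^2$ such that $\pm\chi_j^T(y-y_{\rm des}(k+1))\le s$ on $Y_{k|t}(z)$. For fixed plant data, the QP has $O(NM)$ variables and constraints.

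**Remark 3.2.** Back-offs that grow along the horizon are standard in robust MPC [10], and decreasing stage weights are used in economic MPC in [12]. The particular choice (11) makes $\sqrt{\beta_i}$ Lipschitz in $i$ with constant $\tau^{-3/2}$. This yields the term $\tau^{-2}$ in Lemma 4.4 when $S\succ0$.

## 4 Properties of the proposed adaptive control algorithm

Four lemmas lead to the main result. All proofs are given in the Appendix.

At $t=0$, the problem of [1] asks for a finite input sequence that satisfies (3) for all $H\in\Omega$ and all admissible disturbances, and that ends in a steady state of the regressor. We call it *strictly feasible* if some such sequence, continued by holding its last input, satisfies all these inequalities strictly.

**Lemma 4.1.** Let Assumptions 1–3 hold. If the problem of [1] is feasible at $t=0$, then a baseline with margin $0$ exists. If it is strictly feasible, then an exciting baseline with positive margin exists.

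The second lemma is geometric. Its proof adapts the intrinsic volume and Steiner polynomial potentials that were introduced in [13, 14] for a fixed unknown vector.

**Lemma 4.2.** Let $r,\epsilon',\delta'\ge0$ and $\psi_i\in\mathcal B$. Define

$$\mathcal K_0=r\mathcal B,\qquad\mathcal K_{i+1}=\big(\mathcal K_i\cap\{h:|\psi_i^Th|\le\epsilon'\}\big)+\delta'\mathcal B.$$

Then, with $\bar m=m(m+1)$, for every $q\ge0$,

$$\sum_{i=0}^q\max_{h\in\mathcal K_i}|\psi_i^Th|\le3\bar m(q+1)\epsilon'+2\bar m^2(r+q\delta').$$

From now on, $C$ denotes a constant whose value may change between occurrences. It depends only on $F,G,K,P,\mu,\Omega,Q,S,R$, the constraint data, the initial condition, a bound on $y_{\rm des}$, and $\sigma,n_0,\gamma$. It does not depend on $\epsilon,\delta,\rho,T$ or the realization. The same applies to $\Lambda$ and $\tau_0$ below.

We measure the uncertainty in a direction $\psi$ by the seminorm

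$$w_{k|t}(\psi)\doteq\max_j\max_{H'\in\mathcal F(k|t)}|(H_j'-H_j(k))^T\psi|,$$

and we write $\eta_l\doteq\epsilon+(L+l)\delta$.

**Lemma 4.3.** Let Assumptions 1–3 hold, let the baseline be exciting, and let $L\ge n_1$. Under Algorithm 1, for $1\le l\le N$,

$$w_{t+l|t}(\psi)\le C\eta_l|\psi|\qquad\forall t\ge n_1,\ \forall\psi,\tag{13}$$

$$\sum_{t=n_1}^{T}w_{t+l|t}\big(\varphi(t+l)\big)\le C\big[T(\epsilon+l\delta)+l\eta_l(1+T/L)\big].\tag{14}$$

By Assumption 3, there is a constant $\bar c$ such that $|c(k)|\le\bar c$ in (5) whenever the input constraints hold up to time $k$. Let $\mathcal C$ be the set of sequences that are bounded by $\bar c$ and vanish for $k<0$ and on $\mathcal W$. We denote the closed-loop trajectory by $z(k)$.

**Lemma 4.4.** Let Assumptions 1–3 hold, with $\epsilon\le1$ and a baseline of margin $\sigma>0$. There are constants $\Lambda,\tau_0>0$ for which the following holds. For $b\in\mathcal C$, set

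$$A_{k|t}(b)\doteq\ell_{k|t}\big(z[b](k)\big)+\Lambda\big[f_{k|t}\big(z[b](k)\big)\big]_+.$$

If $\tau\ge\tau_0$, then for all $t\ge1$,

$$V_t+\ell_{t-1}\big(z(t-1)\big)\le V_{t-1}+\sum_{i\ge0}p_iA_{t+i|t}(b)+C\tau^{-\alpha}.\tag{15}$$

If, in addition, $b$ and the applied sequence $c$ both vanish before time $t$, then

$$V_t\le\sum_{i\ge0}\omega_iA_{t+i|t}(b)+C.\tag{16}$$

The main result follows.

**Theorem 4.1.** Let Assumptions 1–3 hold, and run Algorithm 1 with a baseline of margin $\sigma\ge0$ and with $\rho\in(0,1/2]$. For every admissible realization:

**(a)** Problem (12) is feasible and the constraints (3) hold at every $t\ge0$.

**(b)** Suppose also that $\sigma>0$, that the baseline is exciting, and that

$$\rho\ge\begin{cases}\epsilon+\delta^{2/3}&\text{if }S\succ0,\\ \epsilon+\delta^{1/2}&\text{otherwise.}\end{cases}$$

Then $\mathcal R_T\le C(1+\rho T)$ for all $T\ge1$.

By Lemma 4.1, part (a) is available under the feasibility hypothesis of [1], and part (b) under its strict version. The smallest permitted $\rho$ gives the rates stated in the Introduction. If $\epsilon=\delta=0$ and $T\ge2$ is known, the choice $\rho=1/T$ gives a bound that is independent of $T$.

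The dependence on $\epsilon$ and $\delta$ cannot be improved in the worst case.

**Theorem 4.2.** Consider the FIR plant of Section 5, with $Q=I$, $R=I$, and either $S=0$ (so $\alpha=1$) or $S=I$ (so $\alpha=2$). Let $0\le\epsilon\le1/12$, $0<\delta\le1/12$ and $T\ge132\,\delta^{-1/(\alpha+1)}$. For every deterministic causal controller that satisfies (3) for all admissible realizations, there is an admissible realization with

$$\mathcal R_T\ge c_0\big(\epsilon+\delta^{\alpha/(\alpha+1)}\big)T,$$

where $c_0>0$ is an absolute constant. The term in $\delta$ remains if the controller is told $H(t)$ at each time $t$.

Thus exact knowledge of the current plant would not improve the worst-case exponents of $\delta$.

**Remark 4.1** (Earlier work). Robust adaptive MPC with a finite $\ell_2$ gain is developed in [4]. Degner et al. [5] treat time varying parameters and hard constraints. Their transient bound is relative to the artificial steady states selected by the controller. Their comparison with the best achievable steady state assumes finite disturbance energy and finite total parameter variation. Köhler [6] bounds the squared tracking error and the squared constraint violation by the noise energy and the parameter path length, for soft state constraints and a target that is feasible for all parameters. Both papers cover nonlinear state space models, which we do not.

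The regret bounds for constrained linear quadratic control in [7, 8] concern time invariant plants with stochastic noise. Hamoud, Usmanova and Levy [9] study slowly changing constraints without dynamics, where the cost and the constraint are revealed after each round. For strongly convex costs and variations of $\delta$ per step, their regret bound is $O(\delta^{1/2}T)$.

What is new here is a regret bound against the noncausal optimum, with unknown drifting parameters and hard constraints, together with matching lower bounds.

**Remark 4.2** (Limitations). We have not optimized the constant $C$. It deteriorates as $\sigma\to0$, and the size of the QP grows polynomially in $1/\rho$. Particular plants may admit smaller regret than the one in Theorem 4.2.

## 5 Examples

**The plant of Theorem 4.2.** There are three inputs, $\varphi(t+1)=(u(t),u(t-1))$, and $u(-1)=u(-2)=(0,0,1)$. The outputs are

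$$y(t+1)=\begin{bmatrix}u_1(t)-u_1(t-1)\\ h_1u_1(t)-h_2(t+1)u_3(t)\\ u_2(t)\\ h_3u_3(t)\end{bmatrix}+d(t+1).$$

The parameters $h_1\in[0,1]$ and $h_3\in[1,2]$ are constant, while $h_2(t)\in[0,1]$ changes by at most $\delta/2$ per step. Every channel has $\epsilon_{d_j}+\epsilon_{v_j}=\epsilon$. The reference is $y_{\rm des}=(0,0,-1,3)$, and the constraints are

$$|u_i|\le1,\qquad|\Delta u_i|\le3,\qquad|y_1|+|y_2|\le y_3,\qquad y_4\le1.$$

The constant input $(0,1/2,0)$ has margin $1/4$ for all $\epsilon\le1/12$. The construction in Lemma 4.1 therefore gives a single exciting baseline for all $\epsilon,\delta\le1/12$. On this plant, the bounds of Theorems 4.1 and 4.2 match up to a constant factor as $T\to\infty$.

The next two examples use $y(t+1)=hu(t)+d(t+1)$ with a constant $h\in[-1,1]$, together with $Q=S=1$, $R=0$, $|\Delta u|\le2$ and $\varphi(0)=u(-1)=0$.

**The controller of [1] does not satisfy Theorem 4.1(b).** Take $u\in[0,1]$, $|y|\le2$ and $y_{\rm des}=1$. This problem is strictly feasible for small $\epsilon$. Let $h=1$ and $d=v=0$, and initialize the nominal model of [1] at $-1$, as that paper permits. The nominal cost is minimized by $u=0$. The data are then uninformative, so the nominal model never changes. The optimal input is $u=1/2$, and $\mathcal R_T=T/2$ however small $\epsilon$ is.

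**A positive margin cannot be dispensed with.** Take $|u|\le1$, $y\le0$, $y_{\rm des}=-1$ and $\epsilon=0$. The zero input is a baseline with margin $0$. A first nonzero input would violate the output constraint for one of $h=\pm1$, so every controller that guarantees (3) applies $u=0$ forever. For $h=1$ the optimal input is $u=-1/2$, and again $\mathcal R_T=T/2$.

## Appendix

*Proof of Lemma 4.1.* Let the initial solution end at the steady state $\varphi_s$ at time $N_0$. Holding its last input gives a baseline, because $g_{\Delta u}\ge0$. Only finitely many distinct worst-case inequalities occur, so the margin is positive in the strictly feasible case.

Let $e_1,\dots,e_m$ be the unit vectors. By reachability, there are input deviations of length $m$ that steer the regressor deviation from $0$ to $e_i$, and others that steer it from $e_i$ to $0$. Concatenate them for $i=1,\dots,m$, repeat the result periodically from time $N_0$, and scale it by $a>0$. For small $a$ the margin remains positive. Any $n_0=N_0+2m^2$ consecutive regressors include $\varphi_s$ and every $\varphi_s+ae_i$. Hence (4) holds with $\gamma=a/(2\sqrt m)$. ∎

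*Proof of Lemma 4.2.* For a nonempty compact convex set $\mathcal K$, Steiner's formula states that

$$\operatorname{vol}(\mathcal K+x\mathcal B)=\sum_{l=0}^ma_l(\mathcal K)x^l,\qquad x\ge0.$$

The coefficients are nonnegative and monotone under inclusion, and $a_m=\operatorname{vol}\mathcal B$ [15, Chapters 4 and 5]. Define

$$U_{\mathcal K}(x)=\max_la_l(\mathcal K)x^l,\qquad\Phi(\mathcal K)=\int_0^\infty\ln\frac{U_{\mathcal K}(x)}{a_mx^m}\,dx.$$

The integrand is nonnegative, vanishes for large $x$, and has at most a logarithmic singularity at $0$. Thus $0\le\Phi<\infty$, and $\Phi(\{0\})=0$.

We first bound the effect of adding a ball. Write $a_l(s)=a_l(\mathcal K+s\mathcal B)$. These are polynomials in $s$ that are positive for $s>0$. Since $\sum_la_l(s)x^l$ depends only on $s+x$, they satisfy $a_l'=(l+1)a_{l+1}$ for $l<m$.

For fixed $x>0$, the function $s\mapsto\ln U_{\mathcal K+s\mathcal B}(x)$ is continuous and piecewise smooth. Its derivative is $a_l'/a_l$ for a maximizing index $l$, which is zero if $l=m$. A maximizing index $l<m$ satisfies $x\le a_l/a_{l+1}$. The derivative is therefore at most

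$$\sum_{l<m}(l+1)\frac{a_{l+1}(s)}{a_l(s)}\,\mathbf 1\Big\{x\le\frac{a_l(s)}{a_{l+1}(s)}\Big\}.$$

The integral of this expression over $x>0$ equals $\bar m/2$. By Tonelli's theorem,

$$\Phi(\mathcal K+s\mathcal B)\le\Phi(\mathcal K)+\bar ms/2.\tag{17}$$

Next we bound the effect of a measurement. Let $\mathcal K=-\mathcal K$ and $\psi\in\mathcal B$, and let $w=\max_{h\in\mathcal K}\psi^Th$ be attained at $h_0$. Put $\mathcal K'=\mathcal K\cap\{|\psi^Th|\le\epsilon'\}$ and $\mathcal A=\mathcal K+x\mathcal B$, where $x>0$. Suppose that $\epsilon'+x<w$, and let $\vartheta=(\epsilon'+x)/w$. The set

$$\vartheta h_0+(1-\vartheta)\big(\mathcal A\cap\{\psi^Th>0\}\big)$$

lies in $\mathcal A\cap\{\psi^Th>\epsilon'+x\}$ and has volume $\frac12(1-\vartheta)^m\operatorname{vol}\mathcal A$. On the other hand, $\mathcal K'+x\mathcal B\subseteq\mathcal A\cap\{|\psi^Th|\le\epsilon'+x\}$. By symmetry,

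$$U_{\mathcal K'}(x)\le\operatorname{vol}(\mathcal K'+x\mathcal B)\le\big(1-(1-\vartheta)^m\big)\operatorname{vol}\mathcal A\le\bar m\vartheta\,U_{\mathcal K}(x).$$

So $U_{\mathcal K'}(x)\le U_{\mathcal K}(x)/e$ for $0<x\le w/(e\bar m)-\epsilon'$. By monotonicity, $U_{\mathcal K'}\le U_{\mathcal K}$ everywhere. Consequently

$$\Phi(\mathcal K)-\Phi(\mathcal K')\ge w/(e\bar m)-\epsilon'.\tag{18}$$

All the sets $\mathcal K_i$ are symmetric, and (17) gives $\Phi(\mathcal K_0)\le\bar mr/2$. Let $w_i=\max_{h\in\mathcal K_i}|\psi_i^Th|$. Summing (18) and using (17) and $\Phi\ge0$, we obtain

$$\sum_{i=0}^q\Big(\frac{w_i}{e\bar m}-\epsilon'\Big)\le\frac{\bar m}{2}(r+q\delta'),$$

which implies the claim. ∎

*Proof of Theorem 4.1(a).* We give this proof now because the remaining lemmas refer to the closed loop. At $t=0$, the sequence $c=0$ is feasible since $\sigma_i\le\sigma$. If $c^{t-1}$ is feasible at time $t-1$, it satisfies the equality constraints at time $t$. By (10) it also satisfies

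$$f_{t+i|t}\big(z[c^{t-1}](t+i)\big)\le-\sigma_{i+1}\le-\sigma_i.\tag{19}$$

The feasible sets are compact, so minimizers exist. Finally, $f_t(z(t))\le f_{t|t}(z(t))\le0$, which is (3). ∎

*Proof of Lemma 4.3.* Take a path $H'$ from the definition of $\mathcal F(t+l|t)$ and a row $j$, and put $h(s)=H_j'(s)-H_j(s)$. Then $|h(s+1)-h(s)|\le\delta$, and $|\varphi(s)^Th(s)|\le2\epsilon$ at every retained measurement time $s\le t$.

Since $t\ge n_1$ and $L\ge n_1$, some probing window $[iL,iL+n_1)$ lies in $[t-2L,t]$, and its measurements are retained. At the last $n_0$ times $s$ of this window we have $\varphi(s)=\varphi^\circ(s)$. Hence

$$|\varphi^\circ(s)^Th(t+l)|\le2\epsilon+C(2L+l)\delta.$$

Now (4) gives $|h(t+l)|\le C\eta_l$, which proves (13).

For (14), divide $[n_1,T]$ into at most $1+T/L$ intervals of at most $L$ integers each. Divide each interval into at most $l$ progressions $t_i=t_0+il$, $0\le i\le q$, and write $k_i=t_i+l$.

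Consider a path that defines a point of $\mathcal F(k_i|t_i)$. Since $k_i-M\le t_0-2L$, the preceding argument applies to it at time $t_0$ and gives $|h(k_0)|\le C\eta_l$. The times $k_0,\dots,k_{i-1}$ do not exceed $t_i$, so they are retained measurement times for this path. Therefore $h(k_i)\in\mathcal K_i$, where

$$\mathcal K_0=C\eta_l\mathcal B,\qquad\mathcal K_{i+1}=\big(\mathcal K_i\cap\{|\varphi(k_i)^Th|\le2\epsilon\}\big)+l\delta\mathcal B.$$

The regressors are bounded. After scaling them by a constant, Lemma 4.2 gives

$$\sum_{i=0}^qw_{k_i|t_i}(\varphi(k_i))\le C\big[\eta_l+(q+1)(\epsilon+l\delta)\big].$$

Summing over the progressions proves (14). ∎

*Proof of Lemma 4.4.* All points $z[c](k)$ with $c\in\mathcal C$ lie in a fixed ball. On this ball, the functions $f_{k|t}$ and $\ell_{k|t}$ are bounded by $C$ and are $C$-Lipschitz. Fix $t$ and abbreviate

$$f^i(c)=f_{t+i|t}\big(z[c](t+i)\big),\qquad\ell^i(c)=\ell_{t+i|t}\big(z[c](t+i)\big).$$

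Since $\omega_i\le(1-1/\tau)^{[i-\tau]_+}$, we have

$$\sum_ip_i=1,\qquad\sum_i\omega_i\le2\tau,\qquad\sum_{i\ge N}p_i=\omega_N\le\tau^{-2},\qquad\sum_{i\ge N}\omega_i\le\tau^{-1}.\tag{20}$$

**Step 1: restoring feasibility.** Let $\tilde c\in\mathcal C$ satisfy the equality constraints of (12), and put $\nu_i=[f^i(\tilde c)+\sigma_i]_+$. Suppose that one of the following holds:

- (A) $\tilde c(k)=0$ for $k<t$.
- (B) $\nu_i\le Ci^2\tau^{-3}$ for all $i\ge0$, and $f^i(\tilde c)+\sigma_i\le-\sigma/(4n\tau^2)$ for $0\le i<n$.

We claim that, for suitable $\Lambda$ and $\tau_0$,

$$V_t\le\sum_{i\ge0}\omega_i\big(\ell^i(\tilde c)+\Lambda\nu_i\big).\tag{21}$$

For $\kappa>0$ and $i\in\mathbb Z$, define

$$\lambda_i=\min\Big\{1,\ \frac4\sigma\sup_{i'\ge0}e^{-\kappa|i-i'|}\nu_{i'}\Big\},\qquad c'(t+i)=(1-\lambda_i)\tilde c(t+i).$$

Then $|\lambda_{i-q}-\lambda_i|\le(e^{\kappa n}-1)\lambda_i$ for $0\le q\le n$. By (6),

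$$z[c'](t+i)=(1-\lambda_i)z[\tilde c](t+i)+\lambda_iz^\circ(t+i)+\sum_{q=0}^n\Gamma_q(\lambda_i-\lambda_{i-q})\tilde c(t+i-q).$$

Fix the constant $\kappa$ so small that the last sum changes $f_{t+i|t}$ by at most $\sigma\lambda_i/4$. Since $f^i(0)+\sigma_i\le-\sigma/2$, convexity gives

$$f^i(c')+\sigma_i\le(1-\lambda_i)\big(f^i(\tilde c)+\sigma_i\big)-\sigma\lambda_i/4\le0.\tag{22}$$

The last inequality holds because either $\lambda_i=1$ or $\lambda_i\ge4\nu_i/\sigma$.

Past inputs cannot be changed, so let $c''$ equal $\tilde c$ before time $t$ and $c'$ from time $t$ on. It satisfies the equality constraints of (12). In case (A), $c''=c'$, which is feasible by (22).

In case (B), $z[c''](t+i)=z[c'](t+i)$ for $i\ge n$. For $0\le i<n$, the two points differ by at most $C\lambda_0\le C\tau^{-3}$, because $\lambda_{i'}\le\lambda_0$ for $i'<0$. For these $i$, the middle expression in (22) is at most $-\sigma/(4n\tau^2)$. Hence $c''$ is feasible if $\tau_0$ is large enough.

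In both cases $\ell^i(c'')\le\ell^i(\tilde c)+C\lambda_i$. For $\tau\ge\max(2,4/\kappa)$ we have $\omega_i\le e^{2|i-i'|/\tau}\omega_{i'}\le e^{\kappa|i-i'|/2}\omega_{i'}$. Therefore

$$\sum_{i\ge0}\omega_i\lambda_i\le\frac4\sigma\sum_{i'\ge0}\nu_{i'}\sum_{i\ge0}\omega_ie^{-\kappa|i-i'|}\le C\sum_{i'\ge0}\omega_{i'}\nu_{i'}.$$

This proves (21).

**Step 2: proof of (16).** Let $b'$ equal $b$ before time $t+N$ and zero from then on. Apply case (A) with $\tilde c=b'$. The trajectories of $b$ and $b'$ agree before time $t+N$, and $\sigma_i\le C\tau^{-2}$. So (20) and (21) give (16).

**Step 3: proof of (15).** Define $b'$ as in Step 2, put $\zeta=b'-c^{t-1}$, and let

$$\tilde c(t+i)=c^{t-1}(t+i)+\beta_i\zeta(t+i),\qquad i\in\mathbb Z.$$

This sequence belongs to $\mathcal C$ and satisfies the equality constraints of (12). By (6),

$$z[\tilde c](t+i)=(1-\beta_i)z[c^{t-1}](t+i)+\beta_iz[b'](t+i)+r_i,$$

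where

$$r_i=\sum_{q=0}^n\Gamma_q(\beta_{i-q}-\beta_i)\zeta(t+i-q).$$

Convexity and (19) give

$$f^i(\tilde c)+\sigma_i\le-(1-\beta_i)(\sigma_{i+1}-\sigma_i)+\beta_i\big([f^i(b')]_++\sigma_i\big)+C|r_i|.\tag{23}$$

Here $|r_i|\le C\beta_i\le Ci^2\tau^{-3}$, and $\sigma_{i+1}-\sigma_i=\sigma/(2n\tau^2)$ for $i<n$. Thus (B) holds if $\tau_0$ is large enough.

For the cost, convexity, (9) and $\beta_i\le1/2$ give

$$\ell^i(\tilde c)\le(1-\beta_i)\ell^i(c^{t-1})+\beta_i\ell^i(b')-\frac\mu2\beta_i|\zeta(t+i)|^2+C|r_i|.\tag{24}$$

By (10) and (11),

$$\sum_{i\ge0}\omega_i(1-\beta_i)\ell^i(c^{t-1})\le V_{t-1}-\ell_{t-1}(z(t-1)).$$

Insert (23) and (24) into (21), and replace $b'$ by $b$ at a cost of at most $C\omega_N$. With $X=\sum_{i\ge0}p_i|\zeta(t+i)|^2$, we obtain

$$V_t+\ell_{t-1}(z(t-1))\le V_{t-1}+\sum_ip_iA_{t+i|t}(b)+C\tau^{-2}-\frac\mu2X+C\sum_i\omega_i|r_i|.$$

It remains to bound the last sum. By (11),

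$$0\le\beta_i-\beta_{i-q}\le2q\tau^{-3/2}\sqrt{\beta_{i-q}}+q^2\tau^{-3}.$$

Since the weights are nonincreasing, (20) and the Cauchy–Schwarz inequality give

$$\sum_i\omega_i|r_i|\le C\tau^{-3/2}\sum_i\omega_i\sqrt{\beta_i}\,|\zeta(t+i)|+C\tau^{-2}\le C\sqrt X/\tau+C\tau^{-2}.$$

If $\alpha=1$, then (15) follows from $X\le4\bar c^2$. If $\alpha=2$, it follows from $C\sqrt X/\tau-\mu X/2\le C^2/(2\mu\tau^2)$. ∎

*Proof of Theorem 4.1(b).* Stage costs are bounded. The claim is therefore immediate if $T\le n_1$, and also if $\tau<\max(\tau_0,n_1)$, because $\rho$ is then bounded below by a constant. We exclude these cases, so that $L\ge\tau\ge n_1$.

Write $\eta=\epsilon+L\delta$. From $\epsilon\le\rho$, $\delta\le\rho^{1+1/\alpha}$ and (7),

$$\eta\le3\rho^{1/\alpha},\qquad\tau\eta\le6,\qquad\tau\delta\le2\rho,\qquad\tau^{-\alpha}\le\rho,\qquad1/L\le\rho.\tag{25}$$

We also have $\sum_i(i+1)p_i=\sum_i\omega_i\le2\tau$ and $\sum_i(i+1)^2p_i=\sum_i(2i+1)\omega_i\le C\tau^2$. Since $\tau\le L$, it follows that

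$$\sum_ip_i\eta_{i+1}\le3\eta,\qquad\sum_i\omega_i\eta_{i+1}+\sum_i(i+1)p_i\eta_{i+1}\le C\tau\eta\le C.\tag{26}$$

**Step 1: the comparison sequence.** Let $u^*$ attain $J_T^*$, and let $\varphi^*$, $z^*$ and $c^*$ correspond to it. Define

$$\bar z(k)=\begin{cases}z^*(k),&k<T,\\ z[c^T](k),&k\ge T,\end{cases}\qquad b(k)=\begin{cases}c^*(k),&0\le k<T,\ k\notin\mathcal W,\\ c^T(k),&k\ge T,\\ 0,&\text{otherwise.}\end{cases}$$

Here $c^T$ is the plan computed at time $T$. Then $b\in\mathcal C$, and $f_k(\bar z(k))\le0$ for all $k\ge0$.

By (6), $z[b](k)=\bar z(k)$ outside the set

$$E=\{k<T:[k-n,k]\cap\mathcal W\ne\emptyset\}\cup[T,T+n),$$

which has at most $C(1+T/L)$ elements. Let $\bar\varphi^+(k)$ be the vector $\varphi^+$ associated with $\bar z(k)$. Each point of $Y_{k|t}(z)$ differs from $H(k+1)\varphi^++d(k+1)$ by at most $2\epsilon+w_{k+1|t}(\varphi^+)$ in every coordinate. Hence

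$$A_{k|t}(b)\le\ell_k(\bar z(k))+C\big(\epsilon+w_{k+1|t}(\bar\varphi^+(k))+\mathbf 1\{k\in E\}\big).\tag{27}$$

**Step 2: summation over time.** Since $[0,n_1)\subseteq\mathcal W$, inequality (16) applies at $t=n_1$. Adding (15) for $t=n_1+1,\dots,T$ gives

$$V_T+\sum_{k=n_1}^{T-1}\ell_k(z(k))\le\sum_{t=n_1}^T\sum_{k\ge t}\pi_{t,k}A_{k|t}(b)+C(1+\rho T),\tag{28}$$

where $\pi_{n_1,k}=\omega_{k-n_1}$, and $\pi_{t,k}=p_{k-t}$ for $t>n_1$. For fixed $k\ge n_1$, the sum $\sum_t\pi_{t,k}$ telescopes. It equals $1$ if $k\le T$, and $\omega_{k-T}$ if $k\ge T$.

Insert (27) into (28). By (10), $V_T\ge\sum_{k\ge T}\omega_{k-T}\ell_k(\bar z(k))$, so the stage costs with $k\ge T$ can be removed from both sides. The first $n_1$ stages and the telescoping terms in $P$ contribute at most $C$. The terms in $\epsilon$ and $E$ contribute at most $C(T+2\tau)\epsilon+C(1+T/L)$. Using (25), we obtain

$$\mathcal R_T\le C(1+\rho T)+C\sum_{t=n_1}^T\sum_{k\ge t}\pi_{t,k}\,w_{k+1|t}(\bar\varphi^+(k)).$$

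Put $i=k-t$. Three groups of terms in the double sum are bounded directly:

- The terms with $i\ge N$ have $w\le C$ and, by (20), total weight at most $1+T\tau^{-2}$.
- The terms with $i<N$ and $t=n_1$ sum to at most $C$, by (13) and (26).
- The terms with $i<N$, $t>n_1$ and $k\ge T$ occur for at most $i+1$ values of $t$ for each $i$. They also sum to at most $C$, by (13) and (26).

Consequently

$$\mathcal R_T\le C(1+\rho T)+C\sum_{i<N}p_i\sum_{t=n_1+1}^{T-1-i}w_{t+i+1|t}\big(\varphi^*(t+i+1)\big).\tag{29}$$

If $\alpha=1$, then (13), (25) and (26) bound the last term by $C\eta T\le C\rho T$, and the proof is complete.

**Step 3: the case $S\succ0$.** By part (a), the closed-loop input is feasible for the convex QP that defines $J_T^*$. First-order optimality of $u^*$ and stability of $F$ give

$$\mathcal R_T\ge\lambda_{\min}(S)\sum_{k=0}^{T-1}|u(k)-u^*(k)|^2\ge C^{-1}\sum_{k=1}^T|\varphi(k)-\varphi^*(k)|^2.\tag{30}$$

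For $k=t+i+1$, the triangle inequality and (13) give

$$w_{k|t}(\varphi^*(k))\le w_{k|t}(\varphi(k))+C\eta_{i+1}|\varphi^*(k)-\varphi(k)|.$$

By (14), (25) and (26), the first term on the right contributes to (29) at most

$$C\big[T(\epsilon+\tau\delta)+1+T/L\big]\le C(1+\rho T).$$

By (26), (30) and the Cauchy–Schwarz inequality, the second contributes at most $C\eta\sqrt{T\mathcal R_T}$. Hence

$$\mathcal R_T\le C(1+\rho T)+\tfrac12\mathcal R_T+C\eta^2T.$$

Since $\eta^2\le9\rho$, the claim follows. ∎

*Proof of Theorem 4.2.* The construction embeds a rent-or-buy decision, the classical source of lower bounds for online problems with switching costs [16]. Put

$$\theta=\alpha-1,\qquad r=\lceil\delta^{-1/(\alpha+1)}\rceil,\qquad a=r^{-\theta}/1100,\qquad D=\lfloor T/(66r)\rfloor.$$

Then $S=\theta I$, $D\ge1$ and $T\le132rD$.

Let $\xi_0=0$, and let $\xi_1,\dots,\xi_{2D}$ be independent and uniform on $\{0,a\}$. Divide the first $66rD$ steps into $2D$ phases of length $33r$. In phase $i$, a target $\xi(t)$ moves linearly from $\xi_{i-1}$ to $\xi_i$ in $r$ steps and is then held for $32r$ steps. After the last phase it stays constant. Take $d=v=0$ and

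$$h_1=\frac1{32r},\qquad h_2(0)=0,\qquad h_2(t+1)=\frac{\xi(t)}{32r},\qquad h_3=1.$$

The increments of $h_2$ are at most $a/(32r^2)\le\delta/2$, so these realizations are admissible. We subtract $5+\theta$ from every stage cost, which leaves the regret unchanged.

**Cost of the controller.** For $u_3\le1$ we have $(u_3-3)^2+\theta u_3^2-4-\theta\ge2(1-u_3)$. Together with the constraint $|y_1|+|y_2|\le y_3$, this shows that the stage cost is at least

$$2u_2+2(1-u_3)\ge2\Big(|\Delta u_1|+\frac{|u_1-\xi(t)|}{32r}\Big)+(1-u_3).\tag{31}$$

The measurements up to time $t$ are also produced by $h_3=1+\epsilon/2$ with $d_4(s)+v_4(s)=-\epsilon u_3(s-1)/2$ for $s\le t$. Continued with $d=v=0$, this realization is admissible. The constraint $y_4\le1$ therefore forces $u_3(t)\le1/(1+\epsilon/2)\le1-\epsilon/3$.

Let $x_i$ be the first value of $u_1$ that is closest to $\xi_i$ during the holding part of phase $i$, and let $x_0=0$. The sum over time of the large bracket in (31) is at least

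$$\sum_{i=1}^{2D}\big(|x_i-x_{i-1}|+|x_i-\xi_i|\big)\ge\sum_{i=1}^{2D}|\xi_i-x_{i-1}|.$$

By causality, $x_{i-1}$ is independent of $\xi_i$, so each term on the right has mean at least $a/2$. The expected cost of the controller is thus at least $2Da+\epsilon T/3$. If the controller is told $H(t)$, the independence still holds, and the expected cost is at least $2Da$.

**Cost with foresight.** Take $u_3=1$ and $u_2=|y_1|+|y_2|$. Let $u_1$ be the median of $\xi_{2i-2},\xi_{2i-1},\xi_{2i}$ in phase $2i-1$, let $u_1=\xi_{2i}$ in phase $2i$, and keep $u_1$ constant after the last phase. This input is feasible, and $0\le u_2\le2a$.

Each pair of phases makes three contributions to $\mathbb E\sum_tu_2(t)$:

- The movement of $u_1$ is $|\xi_{2i}-\xi_{2i-2}|$, which has mean $a/2$.
- The holding parts contribute $a$ if $\xi_{2i-2}=\xi_{2i}\ne\xi_{2i-1}$, and nothing otherwise. The mean is $a/4$.
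- The two ramps contribute at most $a/16$.

Hence $\mathbb E\sum_tu_2(t)\le\frac{13}{16}Da$. We also have $y_1^2+y_2^2\le u_2^2$, $|\Delta u_1|\le u_2$ and $\sum_t(\Delta u_2)^2\le4\sum_tu_2^2$. The total cost is therefore at most $\sum_t(2u_2+8u_2^2)+\theta a^2T$, and its mean is at most

$$\Big(\frac{13}8+13a+\frac{132}{1100}\Big)Da\le\frac95Da.$$

The expected regret is thus at least $Da/5+\epsilon T/3$, and some realization attains this bound. Finally, $Da\ge T/(132\cdot1100\,r^\alpha)$ and $r\le2\delta^{-1/(\alpha+1)}$, which proves the theorem. ∎

## References

[1] M. Tanaskovic, L. Fagiano, V. Gligorovski. Adaptive model predictive control for constrained, linear time varying systems. arXiv:1712.07548, 2017.

[2] M. Tanaskovic, L. Fagiano, V. Gligorovski. Adaptive model predictive control for linear time varying MIMO systems. *Automatica*, 2019.

[3] M. Tanaskovic, L. Fagiano, R. Smith, M. Morari. Adaptive receding horizon control for constrained MIMO systems. *Automatica*, 2014.

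[4] M. Lorenzen, M. Cannon, F. Allgöwer. Robust MPC with recursive model update. *Automatica*, 2019.

[5] M. Degner, R. Soloperto, M. N. Zeilinger, J. Lygeros, J. Köhler. Adaptive economic model predictive control: performance guarantees for nonlinear systems. arXiv:2412.13046, 2024.

[6] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[7] Y. Li, S. Das, J. Shamma, N. Li. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411, 2021.

[8] S. Hutchinson, N. Jiang, M. Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.

[9] B. Hamoud, I. Usmanova, K. Y. Levy. Safety in the face of adversity: achieving zero constraint violation in online learning with slowly changing constraints. *AISTATS*, 2025. arXiv:2505.00398.

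[10] L. Chisci, J. A. Rossiter, G. Zappa. Systems with persistent disturbances: predictive control with restricted constraints. *Automatica*, 2001.

[11] F. C. Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. *IEEE Transactions on Automatic Control*, 1968.

[12] L. Schwenkel, D. Briem, M. A. Müller, F. Allgöwer. On discount functions for economic model predictive control without terminal conditions. arXiv:2405.14361, 2024.

[13] R. Paes Leme, J. Schneider. Contextual search via intrinsic volumes. arXiv:1804.03195, 2018.

[14] A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. arXiv:2003.01703, 2020.

[15] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

[16] A. R. Karlin, M. S. Manasse, L. A. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.
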